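# Sharp Integrability of the Gradient of the Minimal Time Function for Linear Control Systems

Claude

*Autonomous unpublished manuscript*

We study the minimal time function of linear systems satisfying the Kalman rank condition. If the control set is a polytope then, in every dimension and for every point target, the truncations of this function are locally SBV, with gradient in $L^q$ for all $q<2$. Under small-time local controllability they are locally in $W^{1,q}$. This fails in general for $q=2$. For an arbitrary compact convex control set, Hölder continuity of exponent $\gamma\in(0,1)$ at the target puts their gradient in weak $L^{1/(1-\gamma)}$, which is optimal for $\gamma=1/2,1/3,\dots$. The gradient of the truncated bilateral function is locally in weak $L^2$ for every compact convex control set, provided that the state matrix is invertible or the system is small-time locally controllable at some point.

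*Keywords:* Unilateral and bilateral minimal time function, linear control system, Sobolev regularity, SBV regularity, surface area measure, zonoid

## 1. Introduction

Let $A$ be an $n\times n$ matrix, $n\ge2$, and let $U\subset\mathbb R^n$ be a nonempty compact convex set, the *control set*. We study the linear differential inclusion

$$\dot x(t)\in F(x(t)):=Ax(t)+U\quad\text{a.e. }t. \tag{1}$$

With $L:=\operatorname{span}(U-U)$, we assume throughout the *Kalman rank condition*

$$L+AL+\dots+A^{\kappa-1}L=\mathbb R^n\quad\text{for some }\kappa. \tag{2}$$

The least such $\kappa$ is the *controllability index*.

The *bilateral minimal time function* $T(\alpha,\beta)\in[0,+\infty]$ is the least time in which a solution of (1) can travel from $\alpha$ to $\beta$. Fixing the target gives the *unilateral* function $T_\beta:=T(\cdot,\beta)$. We say that $F$ is *small-time locally controllable* at $\beta$, or $\beta$-STLC, if $\beta\in\operatorname{int}\{T_\beta<t\}$ for all $t>0$. Since minimal times may be infinite, we work with the truncations $f\wedge M:=\min\{f,M\}$, $M>0$.

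If $-A\beta\in\operatorname{int}U$, then $T_\beta$ is locally Lipschitz on its domain, and Cannarsa and Sinestrari [4] proved that it is semiconvex. This hypothesis requires as many controls as states. If $-A\beta$ is only in the relative interior $\operatorname{ri}U$, the classical conclusion is Hölder continuity with exponent $1/\kappa$, see [2, Chapter IV]. Colombo, Marigonda and Wolenski [7] showed that continuity of $T_\beta$ makes its epigraph $\varphi$-convex. By [6], $T_\beta$ is then twice differentiable almost everywhere and has locally bounded variation.

The bilateral function goes back to Clarke and Nour [5]. Nour [12] proved its semiconvexity near the off-diagonal points $(\alpha,\beta)$ of its domain for which $-A\alpha$ or $-A\beta$ lies in $\operatorname{int}U$. In [13] he computed its proximal subdifferential and proved that its epigraph is locally $\varphi_0$-convex, assuming small-time local controllability near one endpoint. That assumption turns out to force Lipschitz continuity as well (Remark 2.2). Subdifferential formulas for general inclusions are given in [11].

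Our question is how fast the gradient can blow up when Lipschitz continuity fails. The closest earlier result known to us is due to Colombo, Nguyen and Nguyen.

**Theorem 1.1 ([8]).** *Let $U=B[-1,1]^m$, where every column $b$ of the matrix $B$ satisfies $\operatorname{rank}(b,Ab,\dots,A^{n-1}b)=n$. Then the non-Lipschitz points of $T_0$ form a countably $(n-1)$-rectifiable set, and $T_0$ is locally SBV on its domain.*

As $T_0$ is continuous here, it is locally in $W^{1,1}$. We are not aware of an earlier general estimate with an exponent above $1$ outside the Lipschitz case.

The Hölder exponent $1/\kappa$ can be arbitrarily small, and one might expect the Sobolev exponent to degenerate with it. Our main result shows that it does not for the usual control sets. Its second case concerns *summands of zonoids* (Section 2.2). These include all polytopes, all ellipsoids, all compact convex sets of dimension at most two, and sums of such sets.

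**Theorem 1.2.** *Assume (2) and one of the following conditions:*

(i) *$U$ is a polytope and $\beta$ is any point of $\mathbb R^n$;*

(ii) *$U$ is a summand of a zonoid and $-A\beta\in\operatorname{ri}U$.*

*Then for every $M>0$ we have $T_\beta\wedge M\in SBV_{\rm loc}(\mathbb R^n)$, and there is a constant $C$ such that*

$$\big|\{\|\nabla(T_\beta\wedge M)\|>\lambda\}\big|\le C\lambda^{-2}(\log\lambda)^{n-2}\quad\text{for all }\lambda\ge2. \tag{3}$$

*If $F$ is $\beta$-STLC, which is automatic under (ii), then $T_\beta\wedge M\in W^{1,q}_{\rm loc}(\mathbb R^n)$ for all $1\le q<2$.*

The exponent is sharp: if $U$ is a segment and $-A\beta\in\operatorname{ri}U$, then $T_\beta$ is never in $W^{1,2}$ near $\beta$. For $n=3$ the logarithm in (3) cannot be removed. We do not know its best power for $n\ge4$.

For general control sets the sharp exponent is different.

**Theorem 1.3.** *Assume (2), let $U$ be any compact convex set such that $F$ is $\beta$-STLC, and let $M>0$.*

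(a) *The function $T_\beta\wedge M$ is locally Lipschitz outside a closed countably $(n-1)$-rectifiable set, and it belongs to $W^{1,1}_{\rm loc}(\mathbb R^n)$.*

(b) *If $T_\beta(x)=O(\|x-\beta\|^\gamma)$ as $x\to\beta$, where $0<\gamma<1$, then*

$$\big|\{\|\nabla(T_\beta\wedge M)\|>\lambda\}\big|\le C\lambda^{-1/(1-\gamma)}\quad\text{for all }\lambda>0.$$

*In particular, if $-A\beta\in\operatorname{ri}U$ and $\kappa\ge2$, then $T_\beta\wedge M\in W^{1,q}_{\rm loc}(\mathbb R^n)$ for all $1\le q<\kappa/(\kappa-1)$.*

For every $\kappa\ge2$, the last assertion can fail at $q=\kappa/(\kappa-1)$, even for a three-dimensional control set (Example 6.3). So the condition on the shape of $U$ in Theorem 1.2 cannot be dropped. When both endpoints vary, however, this condition and the logarithm both disappear.

**Theorem 1.4.** *Assume (2), and let $U$ be any compact convex set. Suppose that $A$ is invertible or that $F$ is STLC at some point. Then for every $M>0$ there is a closed set $\Sigma\subset\mathbb R^{2n}$ of locally finite $\mathcal H^{2n-1}$-measure such that $T\wedge M$ is locally Lipschitz outside $\Sigma$, and $T$ is locally semiconvex on $\{T<M\}\setminus\Sigma$. Moreover $T\wedge M\in SBV_{\rm loc}(\mathbb R^{2n})$, and for every $R>0$ there is a constant $C$ such that*

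$$\big|\{(\alpha,\beta):\|\alpha\|\le R,\ \|\nabla(T\wedge M)(\alpha,\beta)\|>\lambda\}\big|\le C\lambda^{-2}\quad\text{for all }\lambda>0.$$

This gradient need not be locally square integrable (Example 6.4).

Our starting point is the relation behind the subdifferential formulas of [7, 13]: the norm of the gradient is the reciprocal of the Hamiltonian at the unit normal to an attainable set. We therefore estimate the surface area of the part of the boundary of this set where the Hamiltonian is small. For Theorem 1.2, the key tool is a logarithmic derivative estimate for determinants whose columns depend on separate variables (Lemma 4.2). Theorem 1.3(b) uses an average over time translations, and Theorem 1.4 an average over the initial point. The exponent $\kappa/(\kappa-1)$ also occurs for roots of polynomials of degree $\kappa$ [14], but we do not use that theory.

Section 2 collects notations and background. Section 3 expresses the distribution of the gradient through surface area measures. Theorem 1.2 is proved in Section 4, and Theorems 1.3 and 1.4 in Section 5. Section 6 contains the examples.

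## 2. Preliminaries

We first fix notations, and then recall what we need from convex geometry and from control theory.

### 2.1. General notations

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $\pi_E$ for the orthogonal projection onto a subspace $E$, $|\cdot|$ for the Lebesgue measure of a set, and $\mathcal H^k$ for Hausdorff measure. We put $d:=n-1$. The positive constants $c$ and $C$ may change from line to line.

A set is *countably $k$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$. The symbol $\nabla$ denotes the classical gradient. It exists almost everywhere in each of our theorems, because the functions will be shown to be locally Lipschitz outside a closed null set.

Recall that SBV consists of the BV functions whose derivative has no Cantor part. We use the coarea formulas and two further facts about functions on $\mathbb R^m$.

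- **(B1)** A bounded function is in $SBV_{\rm loc}$ if it is locally Lipschitz outside a closed set of locally finite $\mathcal H^{m-1}$-measure and its gradient is in $L^1_{\rm loc}(\mathbb R^m)$ [1, Proposition 4.4].
- **(B2)** The derivative of a continuous $BV_{\rm loc}$ function gives no mass to countably $(m-1)$-rectifiable sets [1, Proposition 3.92].

### 2.2. Convex geometry

Our reference is Schneider [15]. The support function of a compact convex set $K$ is $h_K(p):=\max_{x\in K}\langle p,x\rangle$. If $K$ has nonempty interior, then $\mathcal H^{n-1}$-almost every boundary point has a unique unit outer normal. The *surface area measure* $S_K$ on $\mathbb S$ is the image of $\mathcal H^{n-1}$ on $\operatorname{bdry}K$ under this normal map.

We call $K$ a *summand* of $K+K'$ when $K'$ is compact and convex. The expansion of $S_{K+K'}$ into nonnegative mixed area measures [15, Section 5.1] gives

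$$S_K\le S_{K+K'}. \tag{4}$$

A *zonoid* is a translate of a set $Z$ with $h_Z(p)=\frac12\int|\langle p,b\rangle|\,d\nu(b)$, where the *generating measure* $\nu$ is finite, nonnegative and compactly supported in $\mathbb R^n$. Define $w=b_1\times\dots\times b_d$ by $\langle w,\theta\rangle=\det(\theta,b_1,\dots,b_d)$. By [15, Section 5.3], for Borel functions $f\ge0$,

$$\int_{\mathbb S}f\,dS_Z=\frac1{d!}\int_{\{w\ne0\}}\Big[f\Big(\frac w{\|w\|}\Big)+f\Big(\frac{-w}{\|w\|}\Big)\Big]\|w\|\,d\nu(b_1)\cdots d\nu(b_d). \tag{5}$$

Every polytope $K$ is a summand of a zonoid whose generating measure has finite support. Indeed, the function $\sum_{\theta,\theta'}|\langle p,\theta-\theta'\rangle|-h_K(p)$, with the sum taken over pairs of vertices, is convex: along any line, each jump in the slope of $h_K$ is dominated by that of one term of the sum. Ellipsoids are zonoids, and so is $K+(-K)$ when $\dim K\le2$.

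The next lemma is a time-dependent form of the standard parametrization of a normal bundle by the nearest point map.

**Lemma 2.1.** *Let $E\ne\{0\}$ be a subspace of $\mathbb R^n$, let $P(s):\mathbb R^n\to E$ be linear maps depending continuously on $s$, and put $C_t:=\int_0^tP(s)U\,ds$. Consider the triples $(t,x,p)$ such that $0\le t\le M$, $x\in C_t$, and $p\in\mathbb S\cap E$ is an outer normal to $C_t$ at $x$. They form a Lipschitz image of $[0,M]\times(\mathbb S\cap E)$.*

**Proof.** Choose $R$ so that all the sets $C_t$ lie in the ball of radius $R-1$ about the origin. For $y\in E$ with $\|y\|=R$, let $x(t,y)$ be the point of $C_t$ nearest to $y$, and let $p(t,y)$ be the unit vector in the direction of $y-x(t,y)$. Every normal ray meets the sphere of radius $R$, so we obtain all the triples. Since $\|y-x(t,y)\|\ge1$ and nearest point maps are $1$-Lipschitz, it remains to show that $x$ is Lipschitz in $t$.

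For $t<t'$, write $x(t',y)=x_1+v$ with $x_1\in C_t$ and $v\in\int_t^{t'}P(s)U\,ds$. The vector $y-x_1-v$ is normal to $C_t$ at $x_1$, so $x_1$ is the point of $C_t$ nearest to $y-v$. Hence $\|x(t',y)-x(t,y)\|\le2\|v\|\le C(t'-t)$. $\square$

### 2.3. Control theory

Put $h:=h_U$. The set attainable from the origin at time $t$, and its support function, are

$$K_t:=\int_0^te^{sA}U\,ds,\qquad h_t(p)=\int_0^th(e^{sA^\top}p)\,ds.$$

The set $K_t$ is compact and convex, and by (2) it has nonempty interior for $t>0$. We write $S_t:=S_{K_t}$. Splitting the integral gives

$$K_{t+s}=K_t+e^{tA}K_s. \tag{6}$$

For $z=(\alpha,\beta)$, define

$$g(t,p,z):=h_t(p)+\langle p,e^{tA}\alpha-\beta\rangle,\qquad H(t,p,\alpha):=\partial_tg=h(e^{tA^\top}p)+\langle A^\top e^{tA^\top}p,\alpha\rangle.$$

We call $H$ the *Hamiltonian*. The point $\beta$ is attainable from $\alpha$ at time $t$ exactly when $\beta-e^{tA}\alpha\in K_t$. Therefore

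$$T(z)=\min\{t\ge0:g(t,p,z)\ge0\text{ for all }p\in\mathbb S\}, \tag{7}$$

and $T$ is lower semicontinuous. If $0<r=T(z)<\infty$, we put

$$N(z):=\{p\in\mathbb S:g(r,p,z)=0\}.$$

This is the set of unit outer normals to $K_r$ at $\beta-e^{rA}\alpha$. It is nonempty by the minimality of $r$. It is connected because the normal cones of a convex set with nonempty interior are pointed.

**Normalization.** When the target $\beta$ is fixed, we move it to the origin and reverse time, replacing $(A,U)$ by $(-A,-A\beta-U)$. Then $T_\beta$ becomes

$$V:=T(0,\cdot),$$

and we write $H(t,p):=H(t,p,0)=h(e^{tA^\top}p)$. The index $\kappa$ and our conditions on the shape of $U$ are unchanged, and $-A\beta\in\operatorname{ri}U$ becomes $0\in\operatorname{ri}U$.

Small-time local controllability becomes $0\in\operatorname{int}\{V<t\}$ for all $t>0$. This forces $h\ge0$, that is, $0\in U$: if $h(p)<0$, then $\{V<t\}$ lies in the half-space $\{\langle p,\cdot\rangle\le0\}$ for small $t$. The sets $K_t$ then increase, so the condition is equivalent to

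$$0\in\operatorname{int}K_t\quad\text{for all }t>0. \tag{8}$$

Under (8), formula (6) gives $K_t\subset\operatorname{int}K_{t'}$ for $t<t'$. Thus $\{V\le t\}=K_t$ and $\{V<t\}=\operatorname{int}K_t$, and $V\wedge M$ is continuous.

If $0\in\operatorname{ri}U$, we have the classical estimate

$$h_t(p)\ge ct^\kappa\quad\text{for }p\in\mathbb S\text{ and small }t>0. \tag{9}$$

Indeed, $h\ge c\|\pi_L\cdot\|$. By (2), the Taylor polynomial of degree $\kappa-1$ of $s\mapsto\pi_Le^{sA^\top}p$ has a coefficient of norm at least $c$. Its $L^1(0,t)$-norm is therefore at least $ct^\kappa$, while the remainder contributes $O(t^{\kappa+1})$. From (9) we get (8) and $V(x)=O(\|x\|^{1/\kappa})$ as $x\to0$.

**Remark 2.2.** If $F$ is STLC at some point, then no $p\ne0$ satisfies both $A^\top p=0$ and $h(p)=0$. Otherwise $\langle p,x\rangle$ would be nonincreasing along every trajectory.

It follows that if $F$ is STLC at every $\alpha'$ near $\alpha$, as assumed in [13, Theorem 1.2], then $-A\alpha\in\operatorname{int}U$. If not, choose $p\ne0$ with $h(p)\le-\langle p,A\alpha\rangle$. Since $-A\alpha'\in U$, we have $-\langle p,A\alpha'\rangle\le h(p)\le-\langle p,A\alpha\rangle$ for all $\alpha'$ near $\alpha$. This gives $A^\top p=0$ and $h(p)=0$, a contradiction.

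## 3. Gradient formula

The following theorem reduces our estimates to statements about the measures $S_t$.

**Theorem 3.1.** *Let $M>0$ and let $\Phi:(0,\infty)\to[0,\infty)$ be a Borel function.*

(a) *Fix $\alpha\in\mathbb R^n$. Let $\Omega$ be an open set on which $T(\alpha,\cdot)$ is locally Lipschitz with values in $(0,M)$. Then*

$$\int_\Omega\Phi(\|\nabla_\beta T\|)\,\|\nabla_\beta T\|\,d\beta\le\int_0^M\!\!\int_{\{H\ne0\}}\Phi\Big(\frac1{|H(t,p,\alpha)|}\Big)\,dS_t(p)\,dt. \tag{10}$$

(b) *Assume (8). Then $V\wedge M$ is locally Lipschitz outside a closed countably $(n-1)$-rectifiable set $\Sigma$, and $V\wedge M\in W^{1,1}_{\rm loc}(\mathbb R^n)$. Equality holds in (10) for $\alpha=0$ and $\Omega=\{0<V<M\}\setminus\Sigma$.*

Taking for $\Phi$ the indicator function of $(\lambda,\infty)$, we obtain

$$\big|\{\beta\in\Omega:\|\nabla_\beta T\|>\lambda\}\big|\le\frac1\lambda\int_0^MS_t\big(\{p:0<|H(t,p,\alpha)|<1/\lambda\}\big)\,dt. \tag{11}$$

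The proof needs two lemmas. The first is a variant, with no controllability assumption at the endpoints, of [13, Theorem 3.1] and of the description of non-Lipschitz points in [8].

**Lemma 3.2.** *Let $z=(\alpha,\beta)$ and $0<r=T(z)<\infty$.*

(a) *If $H(r,p,\alpha)\ne0$ for all $p\in N(z)$, then $T$ is finite, Lipschitz and semiconvex near $z$.*

(b) *For every $p\in N(z)$, each of the identities*

$$H(r,p,\alpha)\nabla_\beta T(z)=p,\qquad H(r,p,\alpha)\nabla_\alpha T(z)=-e^{rA^\top}p \tag{12}$$

*holds whenever $T$ is differentiable at $z$ in the corresponding variable.*

**Proof.** (a) Take $t_j\uparrow r$ and $p_j\in\mathbb S$ with $g(t_j,p_j,z)<0\le g(r,p_j,z)$. A limit point $p$ of $(p_j)$ lies in $N(z)$, and $H(r,p,\alpha)\ge0$ by the mean value theorem. Since $N(z)$ is connected, $H(r,\cdot,\alpha)>0$ on $N(z)$.

Choose an open neighborhood $O$ of $N(z)$ in $\mathbb S$, a ball $W$ about $z$, and $\delta\in(0,r)$ with the following property: for times in $[r-\delta,r+\delta]$ and pairs in $W$, we have $H\ge c$ on $O$ and $g>0$ on $\mathbb S\setminus O$. Then $g(r+\delta,\cdot,z)>0$ on $\mathbb S$. By (7) and lower semicontinuity, we can shrink $W$ so that $|T-r|\le\delta$ on $W$. In particular, $N(z')\subset O$ for $z'\in W$.

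Let $z',z''\in W$ and $p\in N(z')$. If $T(z'')\le T(z')$, then

$$0\le g(T(z''),p,z'')\le-c\,(T(z')-T(z''))+C\|z''-z'\|.$$

Thus $T$ is Lipschitz on $W$. The function $g$ is $C^{1,1}$ in $(t,z)$ on bounded sets, uniformly in $p$. So for all $z''\in W$,

$$0\le g(T(z''),p,z'')\le H\,(T(z'')-T(z'))+\langle\nabla_zg,z''-z'\rangle+C\|z''-z'\|^2,$$

where $H\ge c$ and $\nabla_zg$ are evaluated at $(T(z'),p,z')$. This is a proximal subgradient inequality at every point of $W$, with a uniform constant. Hence $T$ is semiconvex on $W$.

(b) The function $z'\mapsto g(T(z'),p,z')$ is nonnegative and vanishes at $z$, so its derivative at $z$ in the variable concerned is zero. $\square$

The second lemma replaces the stratification of [8], which uses the zeros of the switching functions, by one that makes sense for every control set.

**Lemma 3.3.** *Assume (8). Then the set*

$$\Sigma:=\{0\}\cup\{x:0<V(x)\le M,\ H(V(x),p)=0\text{ for some }p\in N(0,x)\}$$

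*is closed and countably $(n-1)$-rectifiable.*

**Proof.** Closedness follows from the continuity of $V$ on $K_M$ and the compactness of $\mathbb S$.

Since $h\ge0$, the set $\Gamma:=\{h=0\}$ is a convex cone. Define decreasing subspaces by

$$E_1:=\operatorname{span}\Gamma,\qquad E_{j+1}:=\operatorname{span}\{\zeta\in\Gamma\cap E_j:A^\top\zeta\in E_j\}.$$

Each $E_j$ is spanned by $\Gamma\cap E_j$, so this cone has nonempty interior in $E_j$. Suppose that $E_{j+1}=E_j\ne\{0\}$. Then $E_j$ is $A^\top$-invariant, and a nonzero point $\zeta$ of that interior satisfies $e^{sA^\top}\zeta\in\Gamma$ for small $s$. Thus $h_t(\zeta)=0$ for small $t$, contrary to (8). The subspaces therefore decrease to $\{0\}$. For $\zeta\in\Gamma\setminus\{0\}$, the last $E_j$ containing $\zeta$ does not contain $A^\top\zeta$.

Let $x\in\Sigma\setminus\{0\}$, let $t=V(x)$, and let $p$ be as in the definition of $\Sigma$. Put $y:=e^{-tA}x$ and $\zeta:=e^{tA^\top}p/\|e^{tA^\top}p\|$. Then $\zeta\in\Gamma$, and $\zeta$ is normal at $y$ to $\widetilde K_t:=e^{-tA}K_t=\int_0^te^{-sA}U\,ds$. The function

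$$\sigma\mapsto h_{\widetilde K_t}(e^{\sigma A^\top}\zeta)-\langle e^{\sigma A^\top}\zeta,y\rangle=\int_{\sigma-t}^\sigma h(e^{sA^\top}\zeta)\,ds-\langle e^{\sigma A^\top}\zeta,y\rangle$$

has a minimum at $\sigma=0$. Differentiating and using $h(\zeta)=0$, we get

$$\langle A^\top\zeta,y\rangle=-h(e^{-tA^\top}\zeta). \tag{13}$$

Fix $E=E_j$, of dimension $m$, and consider the points $x$ for which $\zeta\in E$ and $A^\top\zeta\notin E$. The vector $\zeta$ is normal to $\pi_E\widetilde K_t$ at $\pi_Ey$. By Lemma 2.1, the triple $(t,\pi_Ey,\zeta)$ is a Lipschitz function of $m$ parameters. On the open set of parameters where $A^\top\zeta\notin E$, equation (13) can be solved locally for one of the $n-m$ coordinates of $\pi_{E^\perp}y$. Hence $x=e^{tA}y$ lies in one of countably many Lipschitz images of sets of dimension $m+(n-m-1)=n-1$. $\square$

**Proof of Theorem 3.1.** (a) Apply the coarea formula on the set of points of $\Omega$ where $T(\alpha,\cdot)$ is differentiable. At level $t$, these points lie in $e^{tA}\alpha+\operatorname{bdry}K_t$. By (12), at each of them every unit normal $p$ satisfies $H\ne0$ and $\|\nabla_\beta T\|=1/|H|$. The definition of $S_t$ gives (10).

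(b) Take $\Sigma$ from Lemma 3.3. By Lemma 3.2(a), $V\wedge M$ is locally Lipschitz outside $\Sigma$. The sets $K_t$, $t\le M$, have uniformly bounded perimeter, so $V\wedge M\in BV_{\rm loc}$ by the coarea formula. The singular part of its derivative is concentrated on $\Sigma$, and it vanishes by (B2).

For almost every $t\in(0,M)$, the coarea formula shows that $V$ is differentiable at $\mathcal H^{n-1}$-almost every point of $\Omega\cap\operatorname{bdry}K_t$. Also, $\{V=t\}=\operatorname{bdry}K_t$, and a point of this set with a unique normal $p$ belongs to $\Omega$ exactly when $H(t,p)\ne0$. The argument of (a) therefore gives equality. $\square$

## 4. Proof of the main result

We first prove three lemmas. Fix a compact interval $J$. Let $\mathcal E$ be the finite-dimensional space of real solutions of $\chi_A(d/ds)f=0$, where $\chi_A$ is the characteristic polynomial of $A$. It contains all the functions $s\mapsto\langle p,e^{sA}b\rangle$. The first lemma is standard.

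**Lemma 4.1.** *There is a constant $C=C(A,J)$ such that every nonzero $f\in\mathcal E$ has at most $C$ zeros in $J$ and satisfies*

$$|\{s\in J:|f'(s)|>\lambda|f(s)|\}|\le C/\lambda\quad\text{for all }\lambda>0.$$

**Proof.** By homogeneity and compactness, it suffices to treat $f$ near a given $f_0\ne0$. Choose an open complex disc containing $J$ whose boundary contains no zero of $f_0$. For $f$ near $f_0$, Rouché's theorem shows that the zeros $z_j$ of $f$ in the disc, counted with multiplicity, are constant in number and stay away from the boundary. The holomorphic function $f'/f-\sum_j(s-z_j)^{-1}$ is uniformly bounded on the boundary, and hence on the disc. For large $\lambda$, the set in question thus lies within distance $C/\lambda$ of the zeros. For the remaining $\lambda$ the bound is trivial. $\square$

For a set of indices $I$, write $\partial_I:=\prod_{i\in I}\partial/\partial s_i$. Put $\psi_k(\lambda):=\lambda^{-1}(\log(2+\lambda))^{k-1}$.

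**Lemma 4.2.** *Let $c_1,\dots,c_m:\mathbb R\to\mathbb R^m$ have components in $\mathcal E$, and let $\tau(s):=\det(c_1(s_1),\dots,c_m(s_m))$. If $I\subset\{1,\dots,m\}$ has $k\ge1$ elements, then*

$$|\{s\in J^m:|\partial_I\tau(s)|>\lambda|\tau(s)|\}|\le C\psi_k(\lambda)\quad\text{for all }\lambda>0,$$

*where $C$ depends only on $A$, $J$ and $m$.*

**Proof.** Say that a nonnegative function on a power of $J$ has *order $k$* if it exceeds $\lambda$ on a set of measure at most $C\psi_k(\lambda)$, for all $\lambda>0$.

We use the following product rule. Suppose that $X(\cdot,s)$ has order $k$ uniformly in $s\in J$, and that $Y(s)$ has order $1$. Then $XY$ has order $k+1$. To see this we may take $\lambda>2$. The regions $\{Y\le1\}$ and $\{Y>\lambda\}$ contribute at most $C\psi_k(\lambda)$ to the measure of $\{XY>\lambda\}$. Each of the $O(\log\lambda)$ regions $\{2^j<Y\le2^{j+1}\}$ with $1\le2^j\le\lambda$ contributes at most $C2^{-j}\psi_k(2^{-j-1}\lambda)\le C\psi_k(\lambda)$.

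We now prove by induction on $k$ that the estimate holds uniformly on each slice obtained by fixing the variables $s_i$, $i\notin I$. On such a slice, $\tau=\det(Pc_i(s_i))_{i\in I}$ for some linear map $P:\mathbb R^m\to\mathbb R^k$, and the components of $Pc_i$ are in $\mathcal E$. So we may assume that $m=k$, and also that $\tau\not\equiv0$. The case $k=1$ is Lemma 4.1.

For $k>1$, choose $\zeta\in\mathbb R^k$ such that none of the functions $f_i:=\langle\zeta,c_i\rangle$ vanishes identically. Put $y_i:=f_i'(s_i)/f_i(s_i)$. The $k$ vectors $c_i'(s_i)-y_ic_i(s_i)$ are orthogonal to $\zeta$, so their determinant is zero. Expanding it gives, almost everywhere,

$$\frac{\partial_I\tau}{\tau}=-\sum_{I'\subsetneq I}\frac{\partial_{I'}\tau}{\tau}\prod_{i\in I\setminus I'}(-y_i). \tag{14}$$

Each $|y_i|$ depends only on $s_i$ and has order $1$, by Lemma 4.1. For $I'\ne\emptyset$, the induction hypothesis says that $|\partial_{I'}\tau/\tau|$ has order $\#I'$ in the variables indexed by $I'$, uniformly in the others. By the product rule, the absolute value of every term in the sum (14) has order $k$. $\square$

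Given $b_1,\dots,b_d,\theta\in\mathbb R^n$ and $s\in\mathbb R^d$, put

$$v_i:=e^{s_iA}b_i,\qquad w(s):=v_1\times\dots\times v_d,\qquad\tau_\theta(s):=\langle w(s),\theta\rangle=\det(\theta,v_1,\dots,v_d),$$

$$D_\theta(s):=\Big(\sum_{I\subset\{1,\dots,d\}}(\partial_I\tau_\theta(s))^2\Big)^{1/2}.$$

Note that $\partial_I$ replaces the columns $v_i$, $i\in I$, by $Av_i$.

**Lemma 4.3.** (a) *We have $|\langle w(s),A^j\theta\rangle|\le CD_\theta(s)$ for $0\le j\le d$, where $C$ depends only on $A$.*

(b) *If $\tau_\theta\not\equiv0$, then $\|w(s)\|\le CD_\theta(s)$ on $J^d$, where $C$ may also depend on $J$, $\theta$ and the $b_i$.*

**Proof.** (a) For small real $z$,

$$\sum_Iz^{\#I}\partial_I\tau_\theta=\det\big(\theta,(\mathrm{Id}+zA)v_1,\dots,(\mathrm{Id}+zA)v_d\big)=\det(\mathrm{Id}+zA)\,\langle w,(\mathrm{Id}+zA)^{-1}\theta\rangle.$$

Divide by $\det(\mathrm{Id}+zA)$ and compare the Taylor coefficients at $z=0$.

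(b) We use Gurvits' inequality [10]: if $B_0,\dots,B_d$ are positive semidefinite $n\times n$ matrices, then the coefficient of $x_0\cdots x_d$ in $\det(\sum_ix_iB_i)$ is at least

$$\frac{n!}{n^n}\inf_{x_0,\dots,x_d>0}\frac{\det(\sum_ix_iB_i)}{x_0\cdots x_d}.$$

Take $B_0=\theta\theta^\top$ and $B_i=v_iv_i^\top+(Av_i)(Av_i)^\top$. By the Cauchy–Binet formula, the coefficient is $D_\theta^2$. We may take $x_0=1$ by homogeneity, and we may assume that $w(s)\ne0$. Put

$$X:=\sum_{i=1}^dx_iv_iv_i^\top,\qquad Y:=\theta\theta^\top+X+AXA^\top.$$

The nonzero eigenvalues $\xi_1\ge\dots\ge\xi_d$ of $X$ have product $\|w\|^2x_1\cdots x_d$. It therefore suffices to prove that $\det Y\ge c\,\xi_1\cdots\xi_d$, with $c$ independent of $s\in J^d$ and of the $x_i$.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Y$, and set $\xi_0:=\infty$. We claim that

$$\mu_{j+1}\ge c\min\{1,\xi_j\}\quad\text{for }0\le j\le d. \tag{15}$$

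This is enough. Indeed, suppose that exactly $k$ of the numbers $\xi_1,\dots,\xi_d$ are at least $1$. Since $Y\ge X$, we have $\mu_j\ge\xi_j$ for $1\le j\le k$. By (15), $\mu_{k+1}\ge c$ and $\mu_{j+1}\ge c\xi_j$ for $j>k$. Multiplying these inequalities gives the bound on $\det Y$.

For $j=0$, (15) follows from $\mu_1\ge\|\theta\|^2>0$. Suppose that it fails for some $j\ge1$. Then $\mu_{j+1}/\min\{1,\xi_j\}\to0$ along a sequence of pairs $(s,x)$. Passing to a subsequence and renumbering the columns, we may assume the following:

- $s$ converges to some $s^*\in J^d$, and $x_1\ge\dots\ge x_d$;
- the span $G$ of orthonormal eigenvectors of $X$ for $\xi_1,\dots,\xi_j$ converges to a subspace $G^*$ of dimension $j$;
- the span $Q$ of orthonormal eigenvectors of $Y$ for $\mu_{j+1},\dots,\mu_n$ converges to a subspace $Q^*$ of dimension $n-j$.

The first $j-1$ terms of $X$ have total rank less than $j$, so $\xi_j\le\|\sum_{i\ge j}x_iv_iv_i^\top\|\le Cx_j$. Hence $x_i\ge c\xi_j$ for $i\le j$. For a unit vector $\zeta\in Q$, the inequality $\langle Y\zeta,\zeta\rangle\le\mu_{j+1}$ now gives

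$$\langle\zeta,\theta\rangle^2\le\mu_{j+1},\qquad\|\pi_G\zeta\|^2+\|\pi_GA^\top\zeta\|^2+\sum_{i\le j}\langle\zeta,v_i\rangle^2\le C\frac{\mu_{j+1}}{\xi_j}.$$

In the limit, $Q^*$ is orthogonal to $G^*$, to $AG^*$, to $\theta$, and to $e^{s_i^*A}b_i$ for $i\le j$. Counting dimensions, $G^*=(Q^*)^\perp$. Thus $G^*$ is $A$-invariant, and it contains $\theta$ and the whole curves $\sigma\mapsto e^{\sigma A}b_i$, $i\le j$. For every $s$, then, $j+1$ columns of the determinant $\tau_\theta(s)$ lie in a space of dimension $j$. This gives $\tau_\theta\equiv0$, a contradiction. $\square$

**Proof of Theorem 1.2.** We use the normalization of Section 2.3. The main step is to show that

$$S_t\big(\{p:0<|H(t,p)|<\varepsilon\}\big)\le C\varepsilon\,(\log(1/\varepsilon))^{n-2} \tag{16}$$

for small $\varepsilon$, uniformly in $0<t\le M$.

In both cases, $U$ is a summand of a zonoid $Z$ with generating measure $\nu$. In case (i) we choose $\nu$ with finite support. Then $K_t$ is a summand of the zonoid $\int_0^te^{sA}Z\,ds$, which is generated by the image of $ds\otimes\nu$ under $(s,b)\mapsto e^{sA}b$. Also,

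$$e^{tA^\top}w(s_1,\dots,s_d)=\det(e^{tA})\,w(s_1-t,\dots,s_d-t). \tag{17}$$

Take $J=[-M,0]$. By (4), (5) and (17), the left side of (16) is at most

$$C\int|\Xi(b_1,\dots,b_d)|\,d\nu(b_1)\cdots d\nu(b_d),$$

where $\Xi=\Xi(b_1,\dots,b_d)$ is the set of $s\in J^d$ such that, for at least one choice of sign,

$$0<|h(\pm w(s))|<C\varepsilon\|w(s)\|.$$

We claim that there is a fixed finite set $\Theta$ such that every $s\in\Xi$ satisfies

$$|\tau_\theta(s)|<C\varepsilon D_\theta(s)\quad\text{for some }\theta\in\Theta, \tag{18}$$

with $C$ independent of $b_1,\dots,b_d\in\operatorname{supp}\nu$.

*Case (i).* Let $\Theta$ be the set of vertices of $U$. Then $|h(\pm w(s))|=|\tau_\theta(s)|$ for some $\theta\in\Theta$. This number is nonzero, so Lemma 4.3(b) applies and gives (18). The constant is uniform because there are only finitely many choices of $\theta,b_1,\dots,b_d$.

*Case (ii).* Let $\Theta$ be a basis of $L$ with $\pm\Theta\subset U$. Then $|\tau_\theta(s)|\le h(\pm w(s))$ for all $\theta\in\Theta$. By (2), the vectors $A^j\theta$, $0\le j\le d$, $\theta\in\Theta$, span $\mathbb R^n$. Lemma 4.3(a) thus gives $\|w(s)\|\le C\max_{\theta\in\Theta}D_\theta(s)$, and (18) follows.

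For small $\varepsilon$, (18) implies that $|\partial_I\tau_\theta(s)|>c\varepsilon^{-1}|\tau_\theta(s)|$ for some nonempty $I$. We can write $\tau_\theta=\det(Pv_1,\dots,Pv_d)$ with a linear map $P:\mathbb R^n\to\mathbb R^d$. Lemma 4.2 therefore gives $|\Xi|\le C\psi_d(1/\varepsilon)$. This proves (16), since $d-1=n-2$.

Suppose now that (8) holds, as it does in case (ii) by (9). Take $\Omega$ as in Theorem 3.1(b). The gradient of $V\wedge M$ vanishes almost everywhere outside the bounded set $\Omega$, so (11) and (16) give (3). Since $V\wedge M\in W^{1,1}_{\rm loc}$, it belongs to $W^{1,q}_{\rm loc}$ for all $1\le q<2$.

It remains to treat case (i) without (8). We use a classical subanalyticity argument, see [3, 16]. For vertices $\theta,\theta'$ of $U$, Lemma 4.1 shows that $\langle p,e^{sA}(\theta-\theta')\rangle$ either vanishes identically or has a uniformly bounded number of zeros in $[0,M]$. So, for $t\le M$, the value $h_t(p)$ is attained by a vertex-valued control with a uniformly bounded number of switchings. Hence $K_t$ is the convex hull of the endpoints of such controls. By Carathéodory's theorem, $\{(t,x):0\le t\le M,\ x\in K_t\}$ is a finite union of analytic images of compact semialgebraic sets.

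It follows that $V\wedge M$ is globally subanalytic and constant outside a bounded set. It is therefore $C^1$ outside a compact subanalytic set $\Sigma$ of dimension at most $n-1$, and such a set has finite $\mathcal H^{n-1}$-measure [9, 17]. Applying (11) and (16) on $\Omega=\{0<V<M\}\setminus\Sigma$ gives (3). Finally, (B1) gives $V\wedge M\in SBV_{\rm loc}$. $\square$

## 5. Arbitrary control sets

For a general control set, formula (5) is not available, and we use averaging instead. We need a one-dimensional estimate.

**Lemma 5.1.** *Assume (8) and $V(x)=O(\|x\|^\gamma)$ as $x\to0$, where $0<\gamma<1$. Then for every compact interval $J$ there is a constant $C$ such that*

$$|\{s\in J:h(e^{sA^\top}p)\le\varepsilon\}|\le C\varepsilon^{\gamma/(1-\gamma)}\quad\text{for all }p\in\mathbb S,\ \varepsilon>0.$$

**Proof.** Since $K_t=\{V\le t\}$, the hypothesis gives

$$h_t(\zeta)\ge ct^{1/\gamma}\|\zeta\|\quad\text{for }0\le t\le1\text{ and }\zeta\in\mathbb R^n. \tag{19}$$

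By subdividing $J$, translating time and renormalizing $p$, we may assume that $J=[0,\rho]$, with $\rho\le1$ depending only on $A$ and chosen below.

Put $p(s):=e^{sA^\top}p$. The span of this curve has a basis $p,A^\top p,\dots,(A^\top)^{r-1}p$. In that basis,

$$\det(p(s_1),\dots,p(s_r))=u(s_1,\dots,s_r)\prod_{i<j}(s_j-s_i),$$

where $u$ is entire and $u(0)=\prod_{j<r}1/j!$. The function $u$ depends only on the minimal polynomial of $p$ with respect to $A^\top$, for which there are finitely many possibilities. We can thus choose $\rho$, independently of $p$, so that the ratio of any two values of $u$ on $[0,2\rho]^r$ lies in $[1/2,2]$. We also require that $\langle p(s),p\rangle\ge1/2$ on $[0,2\rho]$.

Suppose that the set to be estimated has measure $n\delta>0$. It then contains points $s_1<\dots<s_r$ with gaps at least $\delta$. By Cramer's rule, for $s\in[0,2\rho]$,

$$p(s)=\sum_j\ell_j(s)p(s_j),\qquad\ell_j(s)=u_j(s)\prod_{l\ne j}\frac{s-s_l}{s_j-s_l},\qquad\tfrac12\le u_j(s)\le2.$$

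Put $\eta_j:=\prod_{l\ne j}|s_j-s_l|^{-1}$ and $\zeta:=\sum_j\eta_jp(s_j)$. Then $\|\zeta\|\ge\frac12\sum_j\eta_j$.

Let $0\le t\le\delta/(16n)$. Any product of at most $n$ factors $(s_i+t-s_l)/(s_i-s_l)$, $l\ne i$, lies in $[1/2,2]$. Hence

$$\tfrac14\le\ell_j(s_j+t)\le4,\qquad\eta_i|\ell_j(s_i+t)|\le\frac{4t\,\eta_j}{|s_i-s_j|}\le\frac{\eta_j}{4n}\quad(i\ne j).$$

Consequently $e^{tA^\top}\zeta=\sum_i\eta_ip(s_i+t)$ is a combination of the $p(s_j)$ with coefficients in $[0,5\eta_j]$. The sublinearity of $h$ gives $h(e^{tA^\top}\zeta)\le10\varepsilon\|\zeta\|$. Integrating over $[0,\delta/(16n)]$ and using (19), we obtain $\delta^{1/\gamma}\le C\varepsilon\delta$, as required. $\square$

**Proof of Theorem 1.3.** Part (a) is contained in Theorem 3.1(b). For (b), let $0<t\le M$ and $0\le\sigma\le1$. By (6), $e^{\sigma A}K_t$ is a summand of $K_{M+1}$. The map $e^{\sigma A}$ changes $\mathcal H^{n-1}$ by a factor bounded above and below. It sends a boundary point with normal $p$ to one with normal $e^{-\sigma A^\top}p$. By (4),

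$$S_t\big(\{p:H(t,p)<\varepsilon\}\big)\le C\,S_{M+1}\big(\{p:h(e^{(t+\sigma)A^\top}p)\le C\varepsilon\}\big).$$

Integrate over $\sigma\in[0,1]$. By Fubini's theorem and Lemma 5.1, the left side is at most $C\varepsilon^{\gamma/(1-\gamma)}$. Now (11) gives the estimate in (b). The last assertion follows from (9), which allows $\gamma=1/\kappa$. $\square$

**Proof of Theorem 1.4.** Here we do not normalize the system. By the hypothesis and Remark 2.2, no $p\ne0$ satisfies both $A^\top p=0$ and $h(p)=0$. The Hamiltonian is affine in $\alpha$, with gradient $a(t,p):=A^\top e^{tA^\top}p$. By compactness,

$$|H(t,p,\alpha)|+\|a(t,p)\|\ge c_R>0\quad\text{for }0\le t\le M,\ p\in\mathbb S,\ \|\alpha\|\le R. \tag{20}$$

Let $\Lambda$ be the compact set of triples in Lemma 2.1, for $C_t=K_t$. Let $\Sigma$ be the union of the diagonal and of

$$\{(\alpha,e^{tA}\alpha+x):(t,x,p)\in\Lambda,\ H(t,p,\alpha)=0\}.$$

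This set is closed. If $H=0$ and $\|\alpha\|\le R$, then by (20) some coordinate of $a$ has absolute value at least $c_R/\sqrt n$. We solve $H=0$ for the corresponding coordinate of $\alpha$. By Lemma 2.1, the part of $\Sigma$ where $\|\alpha\|\le R$ is then covered by finitely many Lipschitz images of bounded subsets of $\mathbb R^n\times\mathbb R^{n-1}$. So $\Sigma$ has locally finite $\mathcal H^{2n-1}$-measure.

Let $z\notin\Sigma$. If $T(z)\le M$, then $T$ is Lipschitz and semiconvex near $z$, by Lemma 3.2(a). If $T(z)>M$, then $T\wedge M$ is constant near $z$, by lower semicontinuity.

For each $\alpha$, apply (11) on $\Omega=\{\beta:(\alpha,\beta)\notin\Sigma,\ T(\alpha,\beta)<M\}$. Integrating over $\|\alpha\|\le R$ gives

$$\big|\{\|\alpha\|\le R,\ \|\nabla_\beta(T\wedge M)\|>\lambda\}\big|\le\frac1\lambda\int_0^M\!\!\int_{\mathbb S}\big|\{\alpha:\|\alpha\|\le R,\ |H(t,p,\alpha)|<1/\lambda\}\big|\,dS_t(p)\,dt.$$

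For $\lambda>2/c_R$, (20) shows that the inner set is empty or lies in a slab of width $4/(c_R\lambda)$. The total masses of the $S_t$ are bounded, so the right side is at most $C\lambda^{-2}$. For smaller $\lambda$, the required bound follows from the boundedness of $\{\|\alpha\|\le R,\ T<M\}$. By (12), $\|\nabla(T\wedge M)\|\le C\|\nabla_\beta(T\wedge M)\|$ almost everywhere. This proves the estimate, and (B1) gives the SBV property. $\square$

## 6. Examples

The first three examples are written in the normalized form of Section 2.3. They satisfy $0\in\operatorname{ri}U$, so equality holds in (10).

**Example 6.1 (the exponent 2 is never reached with one control).** Let $U$ be any segment with $0\in\operatorname{ri}U$ for which (2) holds, and let $\theta$ be the difference of its endpoints. Then $K_t$ is itself a zonoid, and $h(p)$ is comparable to $|\langle p,\theta\rangle|$. Take $b_1=\dots=b_d=\theta$. By (2), $\tau_\theta\not\equiv0$, so (5) and (17) give

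$$\int_{\{H\ne0\}}\frac{dS_t}H\ge c\int_{[-t,0]^d}\frac{\|w(s)\|^2}{|\tau_\theta(s)|}\,ds.$$

We have $|\tau_\theta(s)|\le C|s_1|$. On the other hand, (2) shows that $w(0,s_2,\dots,s_d)\ne0$ for suitable $s_2,\dots,s_d\in(-t,0)$. The integral thus diverges for every $t>0$. Taking $\Phi(y)=y$ in (10), we find that $\nabla V\notin L^2(K_M)$ for every $M>0$.

**Example 6.2 (the logarithm is needed).** In Example 6.1, take $n=3$ and choose $A$ and $\theta$ so that $e^{sA}\theta=(1,e^{-s}\cos s,e^{-s}\sin s)$. Then

$$\tau_\theta(s_1,s_2)=s_1f(s_2)+O(s_1^2),\qquad f(s):=1-e^{-s}(\cos s+\sin s).$$

The function $f$ has a zero $s^*\in(-2\pi,-\pi)$, and $w(0,s^*)\ne0$. Near $(0,s^*)$ we have $|\tau_\theta|\le C|s_1|(|s_1|+|s_2-s^*|)$. For $7\le t\le8$ and small $\varepsilon$, (5) and (17) therefore give $S_t(\{0<H<\varepsilon\})\ge c\varepsilon\log(1/\varepsilon)$. Hence, for large $\lambda$,

$$\int_{K_8\cap\{\|\nabla V\|>\lambda\}}\|\nabla V\|\,dx\ge c\lambda^{-1}\log\lambda.$$

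If (3) held without the logarithm, this integral would be $O(\lambda^{-1})$.

**Example 6.3 (the exponent $\kappa/(\kappa-1)$ is sharp).** Let $\kappa\ge2$ and $n=\kappa+2$, so that $d=\kappa+1$. Let $Ae_j=e_{j+1}$ for $j<n$, and $Ae_n=0$. Put

$$v(r):=e_1+\frac{2r}de_2+\frac{r^2}{d(d-1)}e_3,\qquad Q:=\operatorname{conv}\big(\{0\}\cup v([0,1])\big).$$

Thus $Q$ is a solid cone over a parabolic segment. Fix $a\in\operatorname{ri}Q$ and set $U:=a-Q$. Then $0\in\operatorname{ri}U$, $L=\operatorname{span}\{e_1,e_2,e_3\}$, and the controllability index is $\kappa$.

Identify $p\in\mathbb R^n$ with the polynomial $P(s)=\langle p,e^{sA}e_1\rangle$, of degree at most $d$. Then $A^\top$ acts as differentiation. Let $p_\sigma$ correspond to $(\sigma-s)^d$. A direct computation gives

$$\langle p_\sigma,e^{sA}v(r)\rangle=(\sigma-s)^{d-2}(\sigma-s-r)^2. \tag{21}$$

For $s\le\sigma$, the function $u\mapsto\langle p_\sigma,e^{sA}u\rangle$ therefore attains its maximum over $U$ at $a$. If also $\sigma-s\le1$, it does so on the whole segment from $a$ to $a-v(\sigma-s)$. Define

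$$W:=\Big\{\int_{1/2}^1\eta(r)e^{-rA}v(r)\,dr:\eta\text{ measurable},\ 0\le\eta\le1\Big\},\qquad x_t:=\int_0^te^{sA}a\,ds.$$

For $1\le t\le2$ and $t\le\sigma\le t+1/2$, it follows that $x_t-e^{\sigma A}W$ is contained in the face of $K_t$ with normal $p_\sigma$.

The convex set $W$ contains $0$, so it has nonempty interior in $E:=\operatorname{span}W$. A polynomial $P$ belongs to $E^\perp$ exactly when

$$P-\frac{2s}dP'+\frac{s^2}{d(d-1)}P''=0.$$

This operator multiplies $s^j$ by $(d-j)(d-1-j)/(d(d-1))$. Hence $E^\perp=\operatorname{span}\{s^{d-1},s^d\}$. In particular, $\dim E=n-2$ and $E$ is not $A$-invariant.

Choose $y_0\in\operatorname{ri}W$ with $Ay_0\notin E$. The map $(\sigma,y)\mapsto e^{\sigma A}y$ on $\mathbb R\times E$ is an embedding near $(0,y_0)$. So for small $\delta$, the union of the sets $x_t-e^{\sigma A}W$ over $t<\sigma<t+\delta$ has $\mathcal H^{n-1}$-measure at least $c\delta$. For these $\sigma$, (21) and $a\in\operatorname{ri}Q$ give

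$$0<H(t,p_\sigma)=\langle p_\sigma,e^{tA}a\rangle\le C\delta^{\kappa-1}.$$

Since $\|p_\sigma\|$ is bounded below, $S_t(\{0<H\le C\delta^{\kappa-1}\})\ge c\delta$ for all small $\delta$. Therefore $\int_{\{H>0\}}H^{-1/(\kappa-1)}dS_t=\infty$ for every $t\in[1,2]$. Taking $\Phi(y)=y^{1/(\kappa-1)}$ in (10), we conclude that $\nabla V\notin L^{\kappa/(\kappa-1)}(K_2)$.

**Example 6.4 (the bilateral exponent is sharp).** Let $A=\mathrm{Id}$ and let $U$ be the closed unit ball. Then $\beta$ is attainable from $\alpha$ at time $t$ exactly when $\|\beta-e^t\alpha\|\le e^t-1$. Put $y:=\beta-\alpha$ and $\Delta:=\langle y,\alpha\rangle^2-(\|\alpha\|^2-1)\|y\|^2$. Where $\|\alpha\|>1$, $\langle y,\alpha\rangle>0$ and $\Delta>0$, we find

$$e^{T(\alpha,\beta)}-1=\frac{\langle y,\alpha\rangle-\sqrt\Delta}{\|\alpha\|^2-1}.$$

For $\|\alpha\|>1$, the function $\Delta$ vanishes to first order on the hypersurface $\{\Delta=0,\ y\ne0\}$, which contains pairs with arbitrarily small minimal time. Near such a pair, on the side $\Delta>0$, $\|\nabla T\|$ is comparable to $\Delta^{-1/2}$. Hence $\nabla(T\wedge M)\notin L^2_{\rm loc}(\mathbb R^{2n})$ for every $M>0$.
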